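# SEPARATION OF VARIABLES GIVES A SHORT PROOF OF RIGIDITY FOR EXACT RADIAL WASSERSTEIN CLOSURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A location–scatter family is all-step fiberwise exact if replacing a law by the family member with the same mean and covariance never increases a Wasserstein proximal objective centered in the family. A recent theorem classifies this property for regular radial families, quadratic potentials, and smooth strictly convex internal energies that are finite at zero. The energy must be a Shannon or power entropy, and the generator must be the matching Gaussian or $q$-Gaussian. We give a short proof of the whole theorem. One explicit perturbation shows that $\Phi'(cf(s))$ is affine in $s$ for every $c>0$, where $\Phi$ is the energy density and $f$ is the radial profile. Differentiating twice separates the variables and determines $\Phi$. The argument needs no Wasserstein gradient and no functional equation, and it removes the original assumption on the small-step limit of the resolvent. We also prove the converse directly, so that the admissible exponents in this class are exactly $m>d/(d+2)$.

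## 1 INTRODUCTION

A Wasserstein proximal step (Jordan et al., 1998) from a law $\nu$ minimizes

$$\mathcal L_{\tau,\nu}(\mu)=\mathcal F(\mu)+\frac1{2\tau}W_2^2(\mu,\nu),\qquad \mu\in\mathcal P_2(\mathbb R^d).\tag{1}$$

For some pairs of an energy and a family, nothing is lost by optimizing only a mean and a covariance. Theorem 3 of *Structural Compatibility Enables Exact Solvability in Wasserstein Proximal Dynamics* (Anonymous, cited below as SC) shows that such pairs are rare. Among regular radial families, all-step fiberwise exactness allows only Shannon and power entropies with their matched generators.

The proof in SC has two parts. The first identifies the generator from the small-step velocity of the proximal map, whose convergence is assumed. The second identifies the energy by solving a functional equation with three unknown functions. This leads to the question:

> *Can the energy and the generator both be read from a single identity?*

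They can. For the energy $\int\Phi(\rho)$ and the base density $f(\|x\|^2)$, exactness gives

$$\frac{d^2}{ds^2}\,\Phi'\big(cf(s)\big)=0\qquad\text{for all }c>0,\text{ wherever }f(s)>0.\tag{2}$$

Fixing $c=1$ and varying $s$ gives the generator equation. Fixing one $s$ and varying $c$ gives the energy on all of $(0,\infty)$.

Section 2 sets up exactness and states the forward result. Section 3 states the classification and explains its mechanism. Section 4 compares the two proofs. Appendix A contains the complete arguments, and the necessity proof in Appendix A.2 can be read without the others.

**Main contributions.**

- **Rigidity follows from one variation and the chain rule.** Theorem 2 recovers every conclusion of SC's classification, in the same radial class and without the resolvent assumption.
- **The sufficiency clause is proved directly.** Theorem 1 uses a tangent-line inequality and a completed square. For $m\ge1$ and potentials bounded below, existence of the step needs only finite-dimensional compactness.
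- **The third derivative is inessential.** The classification remains valid for strictly convex $C^1$ energy densities (Proposition 1).

**Relation to prior work.** The statement, the limit $\tau\to\infty$, and the idea of comparing isotropic fibers at different scales come from SC. The closest earlier result is Takatsu (2013, Theorem 4.1 of the arXiv version). For $d\ge2$ and under monotonicity and growth conditions on $\varphi$, she shows that the $\varphi$-exponential laws with prescribed moments form a location–scatter family only when $\varphi$ is a power. Her proof, like SC's, passes through Cauchy's functional equation. Her Theorem 5.1 reaches the power law through a differential equation, starting instead from invariance under a nonlinear diffusion. Related invariance principles select power entropies in Csiszár (1991) and Agote and Roncaglia (2026).

The individual tools are classical. The ratio $-tu''/u'$, used here with $u=\Phi'$, is the relative risk aversion of Pratt (1964), and its constancy characterizes powers and logarithms. The maximum-entropy property of $q$-Gaussians for $m>d/(d+2)$ is known (Costa et al., 2003; Johnson and Vignat, 2007), as is the transport bound (Gelbrich, 1990). We include their standard short proofs. Our contribution is the direct route from exactness, through (2), to the classification.

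## 2 FIBERWISE EXACTNESS AND THE MATCHED BRANCHES

Fix $d\ge1$ and a polynomial $V$ of degree at most two, with Hessian $H$. Set

$$\mathcal F(\mu)=U_\Phi(\mu)+\int V\,d\mu,\qquad U_\Phi(\rho\,dx)=\int\Phi(\rho)\,dx.$$

We use the extended-value convention: $U_\Phi(\mu)=+\infty$ if $\mu$ has no density, or if the positive part of $\Phi(\rho)$ is not integrable.

Let $q(x)=f(\|x\|^2)$ be a probability density with covariance $I$. For $\Sigma\succ0$, let $q_{a,\Sigma}$ be the law of $a+\Sigma^{1/2}Z$ with $Z\sim q$. These laws form the family $\mathcal Q_f$. In SC's notation, $f=c_gg$.

**Definition 1 (All-step fiberwise exactness; SC).** The family $\mathcal Q_f$ is all-step fiberwise exact for $\mathcal F$ if

$$\mathcal L_{\tau,\nu}(q_{a,\Sigma})\le\mathcal L_{\tau,\nu}(\mu)\tag{3}$$

whenever $\tau>0$, $\nu\in\mathcal Q_f$, and $\mu$ has mean $a$ and covariance $\Sigma\succ0$.

A law with singular covariance has infinite energy, so it imposes no further condition.

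### 2.1 THE GAUSSIAN AND $q$-GAUSSIAN FAMILIES

For $m>0$, $m\ne1$, put

$$\Phi_1(t)=t\log t,\qquad \Phi_m(t)=\frac{t^m}{m(m-1)},$$

so that $\Phi_m''(t)=t^{m-2}$ in both cases. For real $m\neq 1$ and $C,\lambda>0$, consider the profiles

$$f_1(s)=Ce^{-\lambda s},\qquad f_m(s)=C\,[1-(m-1)\lambda s]_+^{1/(m-1)}.\tag{4}$$

When $m<1$, the function $f_m(\|x\|^2)$ decays like $\|x\|^{-2/(1-m)}$. Hence (4) has a finite second moment exactly when $m>d/(d+2)$. In that range, unit mass and covariance $I$ determine $C$ and $\lambda$, and $f_m$ denotes this normalized profile.

**Theorem 1 (Closure of the matched branches).** *Let $m>d/(d+2)$, $f=f_m$, and $\Phi(t)=K\Phi_m(t)+bt$ with $K>0$ and $b\in\mathbb R$. Then $\mathcal Q_f$ is all-step fiberwise exact. For $\nu=q_{a_0,\Sigma_0}$ and $\tau>0$, every minimizer of (1) belongs to $\mathcal Q_f$, where the objective is*

$$\mathcal L_{\tau,\nu}(q_{a,\Sigma})=u(\det\Sigma)+V(a)+\tfrac12\operatorname{tr}(H\Sigma)+\frac{\|a-a_0\|^2+d_B^2(\Sigma,\Sigma_0)}{2\tau}.\tag{5}$$

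*Here $d_B^2(\Sigma,\Sigma_0)=\operatorname{tr}\big(\Sigma+\Sigma_0-2(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}\big)$ and*

$$u(D)=\begin{cases}b+K\,U_{\Phi_m}(q)\,D^{-(m-1)/2},&m\ne1,\\[2pt] b+K\,U_{\Phi_1}(q)-\frac K2\log D,&m=1.\end{cases}$$

*If $m\ge1$ and $V$ is bounded below, a minimizer exists.*

**Interpretation.** For $m\ge1$, this is the closure result that SC invokes in the last clause of its classification. Appendix A.1 proves it from the definitions, so no part of the classification is imported.

## 3 MAIN RIGIDITY THEOREM: ONE IDENTITY FIXES ENERGY AND GENERATOR

We use two regularity conditions.

- **(R1)** $\Phi$ is continuous on $[0,\infty)$ with $\Phi(0)=0$, and is $C^3$ with $\Phi''>0$ on $(0,\infty)$.
- **(R2)** $f$ is continuous on $(0,\infty)$, and the members of $\mathcal Q_f$ have finite internal energy.

Both hold in the setting of SC's theorem, as Appendix A.4 checks. Compactly supported profiles are allowed.

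**Theorem 2 (Rigidity without a resolvent assumption).** *Let $V$ be quadratic, assume (R1) and (R2), and suppose that $\mathcal Q_f$ is all-step fiberwise exact for $\mathcal F$. Then there are $K>0$, $b\in\mathbb R$, and $m>d/(d+2)$ such that*

$$\Phi(t)=K\Phi_m(t)+bt\qquad(t\ge0).\tag{6}$$

*The set $\{s>0:f(s)>0\}$ is an interval $(0,R)$, with $R\le\infty$, on which*

$$\Phi'(f(s))=\alpha-\beta s\qquad\text{for some }\alpha\in\mathbb R,\ \beta>0,\tag{7}$$

*and $f=f_m$. Conversely, every such pair is all-step fiberwise exact. If $m\ge1$ and $V$ is bounded below, the unrestricted step from any member of $\mathcal Q_f$ exists and stays in $\mathcal Q_f$.*

**Why the proof is short.** In the variable $s=\|x\|^2$, a radial perturbation preserves mass and covariance when it annihilates $1$ and $s$. The second derivative of a test function does exactly this. Stationarity in these directions is the weak form of (2), with $c$ recording the scale of the fiber. The chain rule then turns (2) into

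$$\frac{t\,\Phi'''(t)}{\Phi''(t)}=-\frac{f(s)f''(s)}{f'(s)^2},\qquad t=cf(s).\tag{8}$$

For one fixed $s$, the right side is a number, which we call $m-2$, while $t$ runs through all of $(0,\infty)$. Thus $\Phi''(t)=Kt^{m-2}$. Appendix A.2 gives every detail.

## 4 WHAT THE ARGUMENT DOES AND DOES NOT USE

Table 1 lists the work removed from the original proof.

| Task | Proof in SC | Present proof |
|---|---|---|
| Generator equation | Assumed resolvent limit, affine optimal maps, closed tangent space, Wasserstein gradient, symmetry of affine fields | The case $c=1$ of (2) |
| Stationarity on isotropic fibers | Euler–Lagrange relation, attributed to regularity | Derived from one explicit perturbation |
| Form of the energy | $h(ct)=A(c)+B(c)h(t)$, composition on a common density range, Cauchy's equation for $B$, differentiation | The chain rule at one point |
| Existence in the sufficiency clause | Entropy lower bound, tightness, lower semicontinuity on measures | Compact sublevel sets of (5) |

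Table 1: **The two proofs, task by task.**

In the necessity proof, the only property of $W_2$ used is that it is finite. All perturbations are supported where $f>0$, so no analysis of a moving free boundary arises.

Equation (8) does use the third derivative that SC assumes. Since (2) is linear in $\Phi'$ and holds for every $c$, the usual smoothing device for functional equations (see Aczél, 1966) removes this dependence.

**Proposition 1 (One derivative suffices).** *Theorem 2 remains true if, in (R1), "$C^3$ with $\Phi''>0$" is replaced by "$C^1$ and strictly convex".*

The proof is in Appendix A.3. Theorem 2 does not rely on it.

## 5 CONCLUSION

For a regular radial family, all-step exactness makes one profile stationary for the internal energy at every scale. That fact is identity (2). Its two variables give the two halves of the classification, with no small-step analysis of the proximal map.

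## LIMITATIONS

As in SC, the result concerns integral energies, quadratic potentials, fixed radial generators, and exactness in the sense of Definition 1. It does not classify families that merely happen to contain a proximal minimizer. For $d/(d+2)<m<1$, we prove exactness and that any minimizer lies in the family. We assert existence only for $m\ge1$, which is the range claimed in SC.

## A COMPLETE PROOFS

### A.1 Proof of Theorem 1

Let $\mu$ have a density $\rho$, mean $a$, and covariance $\Sigma$, which is necessarily positive definite. Let $p$ be the density of $q_{a,\Sigma}$. Both laws have potential energy $V(a)+\frac12\operatorname{tr}(H\Sigma)$.

**Internal energy.** By (4), there is a quadratic polynomial $P$ with $\Phi'(p)=P$ on $\{p>0\}$. The set $\{p=0\}$ is nonempty only for $m>1$, and there $P\le b=\Phi'(0)$. Convexity therefore gives

$$\Phi(\rho)-\Phi(p)\ \ge\ \Phi'(p)(\rho-p)\ \ge\ P\,(\rho-p),$$

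and the first inequality is strict where $\rho\ne p$. The function $\Phi(p)$ is integrable, because $|\Phi(p)|$ is at most a constant times $(1+\|x\|^2)p$. The right side integrates to zero, because the moments agree. Hence $U_\Phi(\mu)\ge U_\Phi(q_{a,\Sigma})$, with equality only if $\mu=q_{a,\Sigma}$.

**Transport.** Put $A=\Sigma_0^{-1/2}(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}\Sigma_0^{-1/2}\succ0$, so that $A\Sigma_0A=\Sigma$. For any coupling $(a_0+X,\,a+Y)$ of $\nu$ with a law of mean $a$ and covariance $\Sigma$, expanding the squares gives

$$\mathbb E\|a_0+X-a-Y\|^2=\|a-a_0\|^2+d_B^2(\Sigma,\Sigma_0)+\mathbb E\|A^{1/2}X-A^{-1/2}Y\|^2.$$

The last term vanishes for $Y=AX$. For this choice $a+Y\sim q_{a,\Sigma}$, since $\Sigma^{-1/2}A\Sigma_0^{1/2}$ is orthogonal and $q$ is radial. Thus

$$W_2^2(\mu,\nu)\ge\|a-a_0\|^2+d_B^2(\Sigma,\Sigma_0)=W_2^2(q_{a,\Sigma},\nu).$$

Adding the comparisons proves (3), strictly when $\mu\ne q_{a,\Sigma}$. Laws without a density have infinite objective. So the family is exact and contains every minimizer. A linear change of variables in $U_\Phi$ completes (5).

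**Existence.** Let $m\ge1$ and let $V$ be bounded below. Write $N=\|a\|^2+\operatorname{tr}\Sigma$, and let $N_0$ be the second moment of $\nu$. In (5):

- the potential energy is bounded below;
- the transport term is at least $(\sqrt N-\sqrt{N_0})^2/(2\tau)$;
- $u(\det\Sigma)\ge-C'(1+\log(1+N))$ for a constant $C'$, since $\det\Sigma\le N^d$.

So $N$ is bounded on each sublevel set. Since $u(D)\to+\infty$ as $D\downarrow0$, the determinant is also bounded away from zero there. The continuous function (5) therefore has compact sublevel sets and attains its minimum. By (3), this minimum is global on $\mathcal P_2(\mathbb R^d)$. ∎

### A.2 Proof of Theorem 2

We use the lemma of du Bois-Reymond: *if $w$ is continuous on an open interval $J$ and $\int w\varphi''=0$ for all $\varphi\in C_c^\infty(J)$, then $w$ is affine.* Indeed, its mollifications have zero second derivative and converge to it locally uniformly.

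**Step 1: one variation.** Let $\tau\to\infty$ in (3). The potential energy depends only on the mean and covariance, so $q_{a,\Sigma}$ minimizes $U_\Phi$ among laws with those moments.

Let $J$ be a component of the open set $\{s>0:f(s)>0\}$. For $\varphi\in C_c^\infty(J)$ and $c>0$, set

$$f_\varepsilon(s)=f(s)+\varepsilon\,s^{1-d/2}\varphi''(s),\qquad \rho_\varepsilon(x)=c\,f_\varepsilon\big(c^{2/d}\|x\|^2\big).$$

For small $|\varepsilon|$, the function $f_\varepsilon$ stays between two positive constants on $\operatorname{supp}\varphi$ and equals $f$ elsewhere. In the variable $s=\|x\|^2$, radial integration has weight $\omega s^{d/2-1}ds$ for a constant $\omega>0$. Since $\int\varphi''=\int s\varphi''=0$, the perturbation changes neither mass nor second moment. By radial symmetry, $\rho_\varepsilon$ is a probability density with the same mean and covariance as $\rho_0=q_{0,c^{-2/d}I}$. Its energy is finite and is minimal at $\varepsilon=0$, so

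$$0=\frac{d}{d\varepsilon}\bigg|_{\varepsilon=0}\frac\omega c\int_0^\infty\Phi(cf_\varepsilon)\,s^{d/2-1}\,ds=\omega\int_J\Phi'(cf)\,\varphi''\,ds.$$

Hence $s\mapsto\Phi'(cf(s))$ is affine on $J$ for every $c>0$.

**Step 2: fix $c=1$.** We obtain $\Phi'(f(s))=\alpha-\beta s$ on $J$. By continuity, $f$ vanishes at any endpoint of $J$ that lies in $(0,\infty)$. If $\beta\le0$, then $f$ is nondecreasing on $J$, so $J$ is unbounded and $q$ is not integrable. Thus $\beta>0$ and $f$ strictly decreases on $J$, which forces the left endpoint of $J$ to be $0$. So $J=(0,R)$ is the only component, and (7) holds.

**Step 3: fix $s$.** On $J$, the function $f=(\Phi')^{-1}(\alpha-\beta s)$ is $C^2$ with $f'<0$. Differentiating the affine function $\Phi'(cf)$ twice gives

$$c^2f'^{\,2}\,\Phi'''(cf)+cf''\,\Phi''(cf)=0.$$

Fix $s_0\in J$ and put $m=2-f(s_0)f''(s_0)/f'(s_0)^2$. For any $t>0$, the choice $c=t/f(s_0)$ yields $t\Phi'''(t)=(m-2)\Phi''(t)$. Therefore

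$$\Phi''(t)=Kt^{m-2}\quad\text{on }(0,\infty),\qquad K=\Phi''(1)>0.$$

**Step 4: integrate.** By (7), either $m=1$ and $\log f=\gamma-\beta s/K$ on $J$, or $m\neq1$ and $f^{m-1}=\gamma-(m-1)\beta s/K$ on $J$, for a constant $\gamma$. By continuity of $f$, we have $R=\infty$ when $m\le1$, while $R$ is the zero of the right side when $m>1$. For $m\ne1$, letting $s\downarrow0$ gives $\gamma\ge0$. The case $\gamma=0$ requires $m<1$ and makes $q$ a pure power of $\|x\|$ on $\mathbb R^d\setminus\{0\}$, which is not integrable. So $f$ has the form (4), and its finite second moment gives $m>d/(d+2)$.

In particular $m>0$. Integrating $\Phi''$ twice and using $\Phi(0+)=0$ gives (6). The converse statements are Theorem 1. ∎

### A.3 Proof of Proposition 1

Steps 1 and 2 use only that $h=\Phi'$ is continuous and strictly increasing. Let $k_n$ be standard mollifiers on $\mathbb R$, and put

$$h_n(t)=\int h(te^{-v})\,k_n(v)\,dv.$$

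This is a convolution in $\log t$. Hence $h_n$ is smooth, and $th_n'(t)=\int k_n(\log t-v)\,d[h(e^v)]>0$. For each $c$, the function $h_n(cf(s))$ is an average of strictly decreasing affine functions of $s\in J$, so it is also strictly decreasing and affine.

Step 3 therefore applies with $h_n$ in place of $\Phi'$. It gives $h_n(t)=h_n(1)+K_n\int_1^tr^{m-2}dr$, where $m$ depends only on $f$ and $s_0$. Since $h_n\to h$ pointwise, evaluation at $t=1$ and $t=2$ shows that $K_n$ converges to some $K>0$. Thus $\Phi''(t)=Kt^{m-2}$, and Step 4 finishes the proof. ∎

### A.4 The hypotheses of SC imply (R1) and (R2)

The lower-semicontinuous extension of a convex function on $(0,\infty)$ takes the value $\Phi(0+)$ at zero. So SC's conditions on the energy are (R1). Normalizing the covariance of $q$ is a dilation, which leaves the family unchanged.

A regular generator in SC is differentiable and decreasing in the interior of its support (see its Appendix A.4), and its values there cover an interval $(0,M)$. It therefore tends to zero at the edge of its support and is continuous on $(0,\infty)$.

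SC treats the energies of family members as finite. Under exactness, this already follows from finiteness at the single law $q$, where SC's Assumption 1 takes a Wasserstein gradient. To see this, subtract a linear term so that $\Phi'(1)=0$. Then $\Phi$ decreases on $[0,1]$ to its minimum $\Phi(1)<0$, and

$$\Phi(ct)\ge c\,\Phi(t)\quad(c\ge1),\qquad \Phi(ct)\ge\min\{\Phi(t),\,t\Phi(1)\}\quad(c<1).$$

With $c=(\det\Sigma)^{-1/2}$, these bounds give $U_\Phi(q_{a,\Sigma})=c^{-1}\int\Phi(cq)>-\infty$. Applying (3) to the uniform law on the ellipsoid with the same moments gives $U_\Phi(q_{a,\Sigma})<+\infty$. Hence (R2) holds, and Theorem 2 contains Theorem 3 of SC. ∎
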